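# Self-regularization of inverse-free Gauss–Newton-type methods under the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gauss–Newton-type methods for nonlinear ill-posed equations in Hilbert spaces in which an approximate inverse is updated by one Schulz or hyperpower step per iteration. We show that this update is itself a regularization. Suppose that the tangential cone condition holds with a constant $\eta$ and that the initial guess and the test function are close enough to a solution. Then the iterates converge strongly, without a source condition, for every nonincreasing null sequence of regularization parameters, including the zero sequence. The undamped methods of orders two and four are covered for $\eta\le 1/14$ and can diverge for $\eta>\sqrt2-1$. A damped method is covered for every $\eta<1$. With zero regularization parameters and noise level $\delta$, the discrepancy principle gives a regularization method that stops after $O(\log(1/\delta))$ steps. Under an additional factorization condition on the derivative, it has the optimal order of accuracy for source exponents $0<p\le1/2$.

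**Key words:** nonlinear ill-posed equation, Gauss–Newton-type methods, approximate inverse, hyperpower iteration, tangential cone condition, discrepancy principle.

## 1. INTRODUCTION

Many inverse problems lead to an equation

$$F(x)=y, \tag{1}$$

where $F$ is a Fréchet differentiable operator from a real Hilbert space $H$ into a real Hilbert space $Y$ and $F'(x)$ has no bounded inverse. Usually only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are known. A standard tool for such problems is the iteratively regularized Gauss–Newton method [1]. At each step it inverts the operator $M_k=F'^*(x_k)F'(x_k)+\alpha_kI$, and its stability depends on a controlled decrease of the parameters $\alpha_k>0$.

Kangro, Kangro and Vaarmann [10] studied, for exact data, approximate methods of the form

$$x_{k+1}=x_k-\varepsilon D_k\left[F'^*(x_k)(F(x_k)-y^\delta)+\alpha_k(x_k-u_0)\right]. \tag{2}$$

Here $u_0$ is a test function, $\varepsilon$ is a step size, which in [10] may vary, and

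$$\|I-D_kM_k\|\le\mu_0<1. \tag{3}$$

They proved geometric convergence under a Lipschitz condition and a source condition, for $\alpha_k=\alpha_0\beta^k$ with $\beta$ not too small. In one experiment they generated $D_k$ by the hyperpower recursion

$$D_k=D_{k-1}\sum_{i=0}^{m-1}(I-M_kD_{k-1})^i \tag{4}$$

with $m=4$ and checked (3) numerically.

As long as the recursion (4) is stable, it enlarges $D_k$ by at most a factor $m$ per step. For an ill-posed problem and $\beta\le1/m$, the operator $D_k$ therefore falls behind $M_k^{-1}$ and (3) fails. This raises the question treated here: *does the method then break down, or does the lag of the approximate inverse regularize the problem, so that the parameters $\alpha_k$ are not needed at all?*

The recursion goes back to Schulz [13]. For a fixed linear operator it computes the pseudoinverse [2] and is a known regularization method [15], since all $D_k$ are then functions of one self-adjoint operator. Its combination with Newton's method was studied by Ulm [14] and Hald [4] for boundedly invertible derivatives. For nonlinear ill-posed problems, the closest work besides [10] is the continuous inverse-free method of Ramm and Smirnova [12], which keeps a positive regularization parameter and uses a source condition.

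Convergence without a source condition is known, under structural conditions on $F$, for gradient methods [6,11] and for Newton-type methods [5,7,9]. The latter solve a new regularized linear problem at each step. In particular, the general theory of Jin [7] requires $D_k$ to be a spectral function of the current operator $F'^*(x_k)F'(x_k)$. In (4), by contrast, $D_k$ is a noncommutative polynomial in all the previous derivatives. We know of no earlier regularization result for this situation.

We prove that the lag does regularize, locally and under the tangential cone condition. Theorems 1 and 2 treat exact and noisy data for every nonincreasing null sequence $\alpha_k\ge0$. The cone constant must be small for (4), and may be any number below one for a damped version of (4). Theorem 3 gives the optimal order for $\alpha_k\equiv0$ and source exponents up to $1/2$, under a factorization condition of the kind used in [6,7]. Unlike [7, Theorem 2.1], it requires smallness of the initial error only, and not of the source element.

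## 2. METHODS AND CONVERGENCE THEOREMS

We consider (2) together with

$$D_{-1}=I,\qquad D_k=D_{k-1}P(M_kD_{k-1}),\quad k=0,1,\ldots, \tag{5}$$

where $P$ is a real polynomial with $\nu=P(0)>1$. No linear equation has to be solved. The two main cases are:

- **(H)** the hyperpower method (4), with $P(z)=\sum_{i<m}(1-z)^i$, $m$ even, $\varepsilon=1$ and $\nu=m$;
- **(D)** the damped Schulz method, with $P(z)=1+\omega(1-z)$, $\omega>0$, $\varepsilon=2\omega$ and $\nu=1+\omega$.

Let $S_0$ and $S$ be the closed balls with centre $u_0$ and radii $\rho$ and $2\rho$. We suppose throughout that $F$ is continuously Fréchet differentiable on $S$, that (1) has a solution in $S$, and that

$$\alpha_0\ge\alpha_1\ge\ldots\ge0,\qquad \alpha_k\to0,\qquad \|F'(x)\|^2+\alpha_0\le1\quad (x\in S). \tag{6}$$

For bounded $F'$ the last inequality is a matter of scaling. Our nonlinearity assumption is the tangential cone condition [6]

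$$\|F(x)-F(z)-F'(z)(x-z)\|\le\eta\|F(x)-F(z)\|,\qquad x,z\in S, \tag{7}$$

with $0\le\eta<1$. It implies

$$(1-\eta)\|F(x)-F(z)\|\le\|F'(z)(x-z)\|\le(1+\eta)\|F(x)-F(z)\|. \tag{8}$$

If $\bar x\in S$ is a solution, then by (8) the solutions in $S$ form the set $(\bar x+\ker F'(\bar x))\cap S$. Hence there is a unique solution $x^*$ nearest to $u_0$. With $A=F'(x^*)$ we have $x^*-u_0\perp\ker A$.

To treat (H) and (D) together, put

$$\kappa=\frac{1+\eta}{1-\eta},\qquad c(z)=\frac1z\left(\frac1{P(z)}-\frac1\nu\right),$$

where $c(0)$ is defined by continuity. We call the pair $(P,\varepsilon)$ *admissible* for $\eta$ if there are numbers $b>\kappa^2$ and $0\le\sigma<1/\nu$ with the following two properties. First, for $0\le z\le b$,

$$P(z)>0,\qquad 0<c(z)\le\varepsilon,\qquad \varepsilon zP(z)\le1,\qquad \frac1{P(z)}\ge\sigma+(1-\sigma)z. \tag{9}$$

Second, let $c_-$ and $c_+$ be the minimum and maximum of $c$ on $[0,b]$, and let $\varphi$ be the maximum of $zP(z)$ there. Then

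$$\Psi(\eta):=c_+(1-\eta)^2-2\varepsilon(1-\eta)+\varepsilon^2\varphi<0. \tag{10}$$

**Lemma 1.** *Method (H) is admissible if $\eta\le1/14$ and $\eta<1/(1+\sqrt{3m})$. For $m\le56$ the first inequality suffices. Method (D) is admissible for any $\eta<1$ if $\omega\le(1-\eta)^3/16$.*

*Proof.* For (H) take $b=4/3$ and $\sigma=0$, so that $\kappa^2\le225/169<b$. Put $u=1-z\in[-1/3,1]$. Then $P>0$ and $zP(z)=1-u^m\le1$, with $\varphi=1$. Also $c>0$, because $P(z)<m$ for $z>0$ and $P'(0)<0$. A direct computation gives

$$1-c(z)=\frac{\sum_{i<m}(i+1)u^i}{m\sum_{i<m}u^i}.$$

For $u\ge0$ this is at least $1/m$. For $u<0$ the upper sum is at least $1+2u\ge1/3$ and the lower sum lies in $(0,1]$. Thus $c_+\le1-1/(3m)$ and $\Psi(\eta)\le\eta^2-(1-\eta)^2/(3m)<0$.

For (D) take $b=4/(1-\eta)^2>\kappa^2$ and $\sigma=1-\omega<1/\nu$. Since $\omega b\le(1-\eta)/4$, we have $3/4\le P\le17/16$ on $[0,b]$. Hence $0<c=\omega/(\nu P)\le2\varepsilon/3$ and $\varepsilon\varphi\le17(1-\eta)/32$. The last inequality of (9) is $1/(1+u)\ge1-u$ with $u=\omega(1-z)$. Finally, $\Psi(\eta)\le\varepsilon(1-\eta)(2/3-2+17/32)<0$. ∎

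For an admissible pair we fix $\tau$ so large that $\theta=\eta+(1+\eta)/\tau$ satisfies $\theta<1$ and $\Psi(\theta)<0$. In particular, $\tau>1$. Write $A_k=F'(x_k)$ and $r_k=F(x_k)-y^\delta$. For $\delta>0$ the iteration is stopped by the discrepancy principle, at

$$N=\min\{k:\ \|r_k\|\le\tau\delta\}. \tag{11}$$

For exact data we put $N=\infty$. We also use the quantities

$$d=\|x_0-u_0\|+\|x^*-u_0\|,\qquad t_k=\nu^{-k}\Big(1+c_-\sum_{j<k}\nu^{j+1}\alpha_j\Big). \tag{12}$$

Thus $t_0=1$, $t_{k+1}=t_k/\nu+c_-\alpha_k$ and $t_k\to0$. The number $t_k$ will turn out to be the effective regularization parameter. For the rate estimates we shall use the source condition

$$x^*-u_0=(A^*A)^pv,\qquad v\in H,\quad 0<p\le\tfrac12. \tag{13}$$

**Theorem 1.** *Let (6) and (7) hold and let $(P,\varepsilon)$ be admissible for $\eta$. There are constants $d_0,C>0$, depending only on $\eta$, $\tau$ and the pair, such that for $d\le d_0\rho$ and exact data the method (2), (5) has the following properties.*

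*(a) The iterates converge strongly to a solution $x_\infty$ of (1), and $\|F(x_k)-y\|\le Cd\sqrt{t_k}$.*

*(b) If $\sum_k\nu^k\alpha_k=\infty$, then $x_\infty=x^*$.*

*(c) If (13) holds and $\alpha_k=\alpha_0\beta^k$ with $\alpha_0>0$ and $\nu^{-1/(1+2p)}<\beta<1$, then $\|x_k-x^*\|=O(\beta^{pk})$.*

**Theorem 2.** *Under the assumptions of Theorem 1, including $d\le d_0\rho$, the index $N$ is finite for every $\delta>0$. If $\alpha_k=O(\beta^k)$ for some $0<\beta<1$, then $N=O(\log(1/\delta))$.*

*As $\delta\to0$, the distance from $x_N$ to the solution set tends to zero. Moreover, $x_N\to x_\infty$ provided that no exact-data iterate is a solution different from $x_\infty$. This proviso is satisfied if $\alpha_k\equiv0$ or if the solution in $S$ is unique.*

**Theorem 3.** *Let the assumptions of Theorem 2 hold with $\alpha_k\equiv0$ and $u_0=x_0$. Assume (13), and suppose that there are bounded operators $R(x)$ in $Y$ with*

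$$F'(x)=R(x)A,\qquad \|R(x)-I\|\le C_R\|x-x^*\|,\quad x\in S_0. \tag{14}$$

*Then $\|x_k-x^*\|=O(\nu^{-pk})$ for exact data, and*

$$\|x_N-x^*\|=O\big(\delta^{2p/(2p+1)}\big)\quad\text{as }\delta\to0.$$

**Remark 1.** The constant $d_0$ does not depend on $\{\alpha_k\}$, and the theorems include cases in which (3) is false. Indeed, we shall see that $\|D_k\|\le1/t_{k+1}$. If $A_k$ is not bounded below, testing on unit vectors $h$ with $A_kh\to0$ gives

$$\|I-D_kM_k\|\ge1-\alpha_k/t_{k+1}.$$

For $\alpha_k=\alpha_0\beta^k$ with $\beta\le1/\nu$, the right-hand side tends to one.

The proofs rest on four lemmas. Until further notice, $C$ denotes constants depending only on $\eta$, $\tau$ and the pair, with its numbers $b$ and $\sigma$. Inequalities between self-adjoint operators are understood in the sense of quadratic forms. Fix $b'\in(\kappa^2,b)$.

Condition (7) involves $F'(z)$ only in the direction $x-z$. The first lemma shows that it nevertheless compares two derivatives in all directions, up to the difference of the function values.

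**Lemma 2.** *For $x,z\in S_0$,*

$$F'^*(x)F'(x)\le b'F'^*(z)F'(z)+C\rho^{-2}\|F(x)-F(z)\|^2I. \tag{15}$$

*Proof.* Let $\|h\|=\rho$ and $\Delta=\|F(x)-F(z)\|$. Then $x+h\in S$, and (8) gives

$$\|F'(x)h\|\le(1+\eta)\big(\|F(x+h)-F(z)\|+\Delta\big),$$

$$(1-\eta)\|F(x+h)-F(z)\|\le\|F'(z)h\|+(1+\eta)\Delta.$$

Hence $\|F'(x)h\|\le\kappa(\|F'(z)h\|+2\Delta\|h\|/\rho)$. By homogeneity this holds for all $h$. Squaring and applying Young's inequality proves (15). ∎

Next we pass to the inverses $G_k=D_k^{-1}$, which are used only in the analysis. Define $T_k:H\to Y\times H$ by $T_kh=(A_kh,\sqrt{\alpha_k}\,h)$, so that $M_k=T_k^*T_k$.

**Lemma 3.** *Let $D_{k-1}$ be self-adjoint, positive and boundedly invertible, and let $M_k\le bG_{k-1}$. Then $D_k$ is also self-adjoint, positive and boundedly invertible, and*

$$G_k=\nu^{-1}G_{k-1}+T_k^*\Gamma_kT_k,\qquad \Gamma_k=c(T_kD_{k-1}T_k^*),\qquad c_-I\le\Gamma_k\le c_+I, \tag{16}$$

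$$T_kD_kT_k^*\le\varphi I,\qquad G_k\ge\sigma G_{k-1}+(1-\sigma)M_k. \tag{17}$$

*Proof.* Put $U=T_kD_{k-1}^{1/2}$. Then $\|U\|^2\le b$ and $D_k=D_{k-1}^{1/2}P(U^*U)D_{k-1}^{1/2}$. Since $P>0$ on $[0,b]$, the operator $D_k$ has the stated properties and

$$G_k=G_{k-1}^{1/2}P(U^*U)^{-1}G_{k-1}^{1/2}.$$

Now (16) follows from $1/P(z)=1/\nu+zc(z)$ and $U^*Uc(U^*U)=U^*c(UU^*)U$. The inequalities (17) follow from $T_kD_kT_k^*=UU^*P(UU^*)$ and from (9). ∎

Formula (16) has the form of the information matrix update in recursive least squares with forgetting factor $1/\nu$. We borrow the Lyapunov function of that theory [8], although the step (2) differs from the recursive least squares step. For a solution $\bar x\in S_0$ put

$$e_k=x_k-\bar x,\qquad W_k=\langle G_{k-1}e_k,e_k\rangle,\qquad \Lambda_k=\alpha_k^2\langle M_k^{-1}(\bar x-u_0),\bar x-u_0\rangle,$$

with $\Lambda_k=0$ if $\alpha_k=0$. Note that $\Lambda_k\le\alpha_k\|\bar x-u_0\|^2$.

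**Lemma 4.** *Let $k<N$ and $x_k\in S_0$, and let the hypotheses of Lemma 3 hold. Then, with $\gamma=-\Psi(\theta)/2>0$,*

$$W_{k+1}+\gamma\|r_k\|^2\le\nu^{-1}W_k+C\Lambda_k. \tag{18}$$

*Proof.* Put $a=T_ke_k$, $g=(r_k,\sqrt{\alpha_k}\,e_k)$ and $f=\alpha_kT_kM_k^{-1}(\bar x-u_0)$, with $f=0$ if $\alpha_k=0$. Then

$$e_{k+1}=e_k-\varepsilon D_kT_k^*(g+f),\qquad\|f\|^2=\Lambda_k.$$

By (7) and $\|r_k\|\ge\tau\delta$,

$$\|a-g\|=\|A_ke_k-r_k\|\le\eta(\|r_k\|+\delta)+\delta\le\theta\|g\|.$$

Expanding $W_{k+1}$ and using (16) and (17), we obtain

$$W_{k+1}\le\nu^{-1}W_k+c_+\|a\|^2-2\varepsilon\langle a,g+f\rangle+\varepsilon^2\varphi\|g+f\|^2.$$

The part of the last three terms that does not contain $f$ equals

$$(c_+-2\varepsilon+\varepsilon^2\varphi)\|g\|^2-2(\varepsilon-c_+)\langle g,a-g\rangle+c_+\|a-g\|^2.$$

Since $c_+\le\varepsilon$, this is at most $\Psi(\theta)\|g\|^2=-2\gamma\|g\|^2$. The part containing $f$ is at most $\gamma\|g\|^2+C\|f\|^2$. It remains to use $\|g\|\ge\|r_k\|$. ∎

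The estimate (18) needs the stability condition $M_k\le bG_{k-1}$. By Lemma 2, that condition in turn follows from the decay which (18) provides. The next lemma closes this induction.

**Lemma 5.** *Let $\bar x=x^*$ and $d\le d_0\rho$ with $d_0$ sufficiently small. For every finite $k\le N$, we have $x_k\in S_0$, the operator $D_{k-1}$ is self-adjoint, positive and boundedly invertible, and*

$$G_{k-1}\ge t_kI,\qquad W_k\le Cd^2t_k,\qquad M_k\le bG_{k-1}. \tag{19}$$

*Consequently,*

$$\|e_k\|\le Cd,\qquad \|F(x_k)-y\|\le Cd\sqrt{t_k}. \tag{20}$$

*Proof.* For $k=0$ the assertions in (19) follow from (6) and $W_0\le d^2$. Suppose that they hold for all indices below $k$, where $1\le k\le N$.

Lemma 3 gives the properties of $D_{k-1}$ and the bound $G_{k-1}\ge(t_{k-1}/\nu+c_-\alpha_{k-1})I=t_kI$. If $C_0$ is the constant in (18), then $W_k\le W_{k-1}/\nu+C_0\alpha_{k-1}d^2$. Hence the bound $W_k\le C_1d^2t_k$ is preserved, with $C_1=\max\{1,C_0/c_-\}$. It follows that $\|e_k\|^2\le C_1d^2$, so $x_k\in S_0$ for small $d_0$.

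It remains to prove the last inequality in (19). For $j<k$, relations (8) and (17) and the induction hypothesis give

$$(1-\eta)\|F(x_{j+1})-F(x_j)\|\le\|A_je_{j+1}\|+\|A_je_j\|\le\Big(\frac{W_{j+1}}{1-\sigma}\Big)^{1/2}+(bW_j)^{1/2}.$$

Since $t_j\le\nu^{k-j}t_k$, summing a geometric series yields

$$\|F(x_k)-F(x_j)\|^2\le Cd^2\nu^{k-j}t_k.$$

By Lemma 2 and $\alpha_k\le\alpha_j$,

$$M_k\le b'M_j+Cd_0^2\nu^{k-j}t_kI,\qquad j<k. \tag{21}$$

Iterating the second inequality of (17) and using $G_{-1}\ge M_0$, we find

$$G_{k-1}\ge\sum_{j<k}\lambda_jM_j,\qquad \sum_{j<k}\lambda_j=1,\qquad 0\le\lambda_j\le\sigma^{k-1-j},$$

where $0^0=1$. Average (21) with these weights. Because $\sigma\nu<1$, we get

$$M_k\le b'G_{k-1}+Cd_0^2t_kI\le(b'+Cd_0^2)G_{k-1},$$

with $C$ independent of $k$. For small $d_0$ this proves (19).

Finally, (20) follows from $t_k\|e_k\|^2\le W_k$ and $(1-\eta)^2\|F(x_k)-y\|^2\le\|A_ke_k\|^2\le bW_k$. ∎

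*Proof of Theorem 1.* The residual bound is (20). For the other assertions take $\bar x=x^*$ and distinguish two cases.

*Case 1: $\sum\nu^k\alpha_k=\infty$.* Then all $\alpha_k$ are positive. The following argument also applies to noisy data. Put

$$\psi(\alpha)=\alpha\langle(A^*A+\alpha I)^{-1}(x^*-u_0),x^*-u_0\rangle.$$

We have $\psi(\alpha)\le d^2$, and $\psi(\alpha)\to0$ as $\alpha\to0$ because $x^*-u_0\perp\ker A$. For $k<N$ we have $\|F(x_k)-y\|\le2\|r_k\|$, so Lemma 2 gives

$$A^*A+\alpha_kI\le\Big(b'+\frac{C\|r_k\|^2}{\rho^2\alpha_k}\Big)M_k.$$

Passing to inverses, we obtain $\Lambda_k\le b'\alpha_k\psi(\alpha_k)+Cd_0^2\|r_k\|^2$. After a further reduction of $d_0$, the last term is absorbed by the left-hand side of (18). Thus $W_{k+1}\le W_k/\nu+C\alpha_k\psi(\alpha_k)$, and for $k\le N$

$$\|x_k-x^*\|^2\le\frac{W_k}{t_k}\le\frac{d^2+C\sum_{j<k}\nu^{j+1}\alpha_j\psi(\alpha_j)}{1+c_-\sum_{j<k}\nu^{j+1}\alpha_j}. \tag{22}$$

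The right-hand side does not depend on $\delta$. It tends to zero, since the denominator diverges and $\psi(\alpha_j)\to0$. This proves (b), and (a) in Case 1.

Under the hypotheses of (c) we are in Case 1 and $\psi(\alpha)\le\alpha^{2p}\|v\|^2$. The numerator in (22) is then $O((\nu\beta^{1+2p})^k)$, and the denominator is at least $c_-\nu^k\alpha_{k-1}$. This proves (c).

From now on, $C$ may depend on the problem, but not on the iteration indices or the noisy data.

*Case 2: $\sum\nu^k\alpha_k<\infty$.* We adapt the Cauchy sequence argument of [6] to the increasing metrics given by

$$L_k=\nu^kG_{k-1},\qquad I=L_0\le L_1\le\ldots.$$

Put $V_k=\nu^kW_k=\langle L_ke_k,e_k\rangle$ and $s_k=\nu^{k/2}(\|r_k\|^2+\alpha_k)^{1/2}$. By (18),

$$V_{k+1}+\gamma\nu^{k+1}\|r_k\|^2\le V_k+C\nu^k\alpha_k. \tag{23}$$

Hence $V_k$ converges and $\sum s_k^2<\infty$. For $q_k=L_ke_k$, formulas (2) and (16) give

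$$q_{k+1}=q_k+\nu^{k+1}T_k^*\zeta_k,\qquad \zeta_k=\Gamma_kT_ke_k-\varepsilon\big(r_k,\sqrt{\alpha_k}(x_k-u_0)\big). \tag{24}$$

By (8), $\|\zeta_k\|\le C\nu^{-k/2}s_k$. For $j<l$, (8) also gives

$$\|A_je_l\|\le\|A_j(x_l-x_j)\|+\|A_je_j\|\le(1+\eta)(\|r_l\|+2\|r_j\|),$$

so that $\|T_je_l\|\le C(\nu^{-j/2}s_j+\nu^{-l/2}s_l)$. Therefore, for $l>k$,

$$|\langle q_l-q_k,e_l\rangle|\le C\sum_{j=k}^{l-1}\big(s_j^2+\nu^{(j-l)/2}s_js_l\big)\le C\sum_{j\ge k}s_j^2.$$

Since $\langle L_ke_l,e_l\rangle\le V_l=\langle q_l,e_l\rangle$, we have

$$\langle L_k(x_l-x_k),x_l-x_k\rangle\le V_k-V_l+2\langle q_l-q_k,e_l\rangle.$$

The right-hand side tends to zero as $k\to\infty$, uniformly in $l>k$. As $L_k\ge I$, the iterates converge to some $x_\infty\in S_0$, which is a solution by (20). Letting $l\to\infty$, we also obtain

$$\langle L_k(x_k-x_\infty),x_k-x_\infty\rangle\to0. \tag{25}$$

The theorem is proved. ∎

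*Proof of Theorem 2.* For $k<N$, (11) and (20) give

$$(\tau-1)\delta\le\|F(x_k)-y\|\le C\sqrt{t_k}. \tag{26}$$

Hence $N$ is finite. If $\alpha_k=O(\beta^k)$, then $t_k$ decays geometrically and $N=O(\log(1/\delta))$.

The rest follows the stability argument of [6]. For fixed $k$, and along data with $N\ge k$, the quantities $x_k$, $D_{k-1}$ and $G_{k-1}$ converge in norm to their exact-data values as $\delta\to0$. We claim that for each $\xi>0$ there are $k_0$ and $\delta_0>0$ such that

$$\|x_l-x_\infty\|\le\xi\qquad\text{whenever } k_0\le l\le N,\quad 0\le\delta\le\delta_0. \tag{27}$$

In Case 1 this follows from (22). In Case 2 apply Lemma 4 with $\bar x=x_\infty$. Then (23) holds for this solution and $k<N$, and so

$$\|x_l-x_\infty\|^2\le\langle L_{k_0}(x_{k_0}-x_\infty),x_{k_0}-x_\infty\rangle+C\sum_{j\ge k_0}\nu^j\alpha_j.$$

Choose $k_0$ by (25), and then $\delta_0$ by continuity. This proves (27).

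Any sequence of data with $\delta\to0$ has a subsequence along which either $N\to\infty$ or $N$ is constant. In the first case $x_N\to x_\infty$ by (27). In the second, $x_N$ tends to an exact-data iterate, which is a solution by (11). This gives both convergence assertions. If $\alpha_k\equiv0$, the exact-data iterates stay at any solution they reach, so that solution is $x_\infty$. ∎

*Proof of Theorem 3.* Take $\bar x=x^*$, identify $T_k$ with $A_k$, and put $R_k=R(x_k)$ and $Z_k=A_kD_{k-1}A_k^*$. By (19), $0\le Z_k\le bI$. By (23), $V_k$ is nonincreasing for $k\le N$, and $\|e_k\|^2\le V_k$.

We follow the source element along the iteration, a device familiar from the analysis of Landweber's method (cf. [3]). Here it is applied to $q_k$ instead of $e_k$. Write $e_0=f+A^*w_0$. For $p<1/2$ take $f=e_0$ and $w_0=0$. For $p=1/2$ take $f=0$, which is possible because $A^*$ and $(A^*A)^{1/2}$ have the same range. By (24) and (14),

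$$q_k=f+A^*w_k,\qquad w_{k+1}=w_k+\nu^{k+1}R_k^*\big(c(Z_k)A_ke_k-\varepsilon r_k\big). \tag{28}$$

For $h\in\ker A$, (14) and (16) give $L_kh=h$, so $\langle e_k,h\rangle=\langle q_k,h\rangle=0$. Thus $x_\infty-x^*$ is orthogonal to $\ker A$. By (8) it also belongs to $\ker A$. Hence $x_\infty=x^*$, and (27) applies to $e_l$.

Lemma 2, together with (19) and (20), gives $A^*A+\nu^{-k}I\le CG_{k-1}$. With $\ell=\nu^{1/2-p}$, this and (13) imply

$$\|AD_{k-1}^{1/2}\|\le C,\qquad \|D_{k-1}^{1/2}f\|\le C\ell^k. \tag{29}$$

By (14), $\|F(x_k)-y-Ae_k\|\le\frac12C_R\|e_k\|\|Ae_k\|$. Consequently,

$$R_k^*\big(c(Z_k)A_ke_k-\varepsilon r_k\big)=(c(Z_k)-\varepsilon I)Ae_k+O\big(\|e_k\|\|Ae_k\|+\delta\big).$$

Moreover, $\|AD_{k-1}A^*-Z_k\|\le C\|e_k\|$ by (14) and (29), so

$$\nu^kAe_k=AD_{k-1}q_k=Z_kw_k+O\big(\|e_k\|\|w_k\|+\|D_{k-1}^{1/2}f\|\big).$$

After substitution in (28), the leading term of $w_{k+1}$ is $\chi(Z_k)w_k$, where

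$$\chi(z)=1+\nu z(c(z)-\varepsilon)=\frac{\nu(1-\varepsilon zP(z))}{P(z)}.$$

By (9), the first expression is at most one and the second is nonnegative on $[0,b]$. Therefore

$$\|w_{k+1}\|\le(1+C\|e_k\|)\|w_k\|+C\|D_{k-1}^{1/2}f\|+C\nu^k\delta,\qquad k<N. \tag{30}$$

We claim that, for all sufficiently small $\delta\ge0$ and $k\le N$,

$$\|w_k\|\le C(\ell^k+\nu^k\delta),\qquad V_k\le C(\nu^{-2pk}+\nu^k\delta^2). \tag{31}$$

The second bound follows from the first, by (29) and the identity $V_k=\nu^{-k}\|D_{k-1}^{1/2}(f+A^*w_k)\|^2$.

If $p<1/2$, then $1<\ell<\nu$. By (27), the factor $1+C\|e_k\|$ is at most $\sqrt\ell$ for $k\ge k_0$ and $\delta\le\delta_0$, and it is bounded for $k<k_0$. Summation of (30) gives (31).

If $p=1/2$, then (13) also holds with exponent $1/4$, so the case just proved gives $\|e_k\|\le C(\nu^{-k/4}+\nu^{k/2}\delta)$. By (26), $\sum_{k<N}\|e_k\|\le C$. Now (30) with $f=0$ gives (31).

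For exact data, (31) is the required estimate. For small $\delta>0$ let $n$ be the least integer with $\nu^{-n(p+1/2)}\le\delta$. If $N\ge n$, then

$$\|e_N\|^2\le V_N\le V_n\le C\delta^{4p/(2p+1)}.$$

If $N<n$, then $\|w_N\|\le C\delta^{(2p-1)/(2p+1)}$ by (31), while $\|Ae_N\|\le C\delta$ by (8) and (11). The interpolation inequality yields

$$\|e_N\|^2\le V_N=\langle f,e_N\rangle+\langle w_N,Ae_N\rangle\le C\delta^{2p}\|e_N\|^{1-2p}+C\delta^{4p/(2p+1)}.$$

In both cases $\|e_N\|\le C\delta^{2p/(2p+1)}$. ∎

## 3. EXAMPLES

We give one application and two examples that show the role of the hypotheses.

Our first example is the integral equation of [10],

$$F(x)=\sin(Jx)=y,\qquad (Jx)(t)=\int_0^tx(s)\,ds,\qquad y(t)=t,$$

in $L^2(0,1/2)$, with the solution $x^*(t)=(1-t^2)^{-1/2}$. Here $F'(x)h=\cos(Jx)Jh$, $\|F'(x)\|^2\le1/8$ and $\|Jh\|_\infty\le\|h\|/\sqrt2$. Since $\cos(Jx^*)\ge\sqrt3/2$, we have $\cos(Jx)>1/2$ for $\|x-x^*\|\le1/2$. For $x,z$ in this ball,

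$$F'(x)=\frac{\cos(Jx)}{\cos(Jz)}F'(z),\qquad\Big\|\frac{\cos(Jx)}{\cos(Jz)}-1\Big\|_\infty\le\sqrt2\,\|x-z\|.$$

This gives (14). It also bounds the left-hand side of (7) by $\|x-z\|\,\|F'(z)(x-z)\|/\sqrt2$. For $\rho=1/50$ and $\|u_0-x^*\|\le\rho$, this is at most $\|F'(z)(x-z)\|/15$ on $S$, so (7) holds with $\eta=1/14$.

Thus the method with $m=4$ and $\alpha_k\equiv0$ converges to $x^*$ from every initial guess that is sufficiently close in $L^2$, and its residual is $O(2^{-k})$. By comparison, the source condition in [10] requires a smooth test function that takes the unknown value $x^*(1/2)$ at $t=1/2$.

The second example shows that the condition in Theorem 1(b) is sharp for the methods of Lemma 1. Let $F(x)=Ax$ with $A\ne0$ and $0\ne x_0-u_0\in\ker A$. On $\ker A$ the operator $D_k$ acts as a number $\Delta_k\in(0,\nu^{k+1}]$. At step $k$, the component of $x_k-u_0$ in $\ker A$ is multiplied by $1-\varepsilon\alpha_k\Delta_k$.

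These factors are positive. For (D) this follows from $\varepsilon\varphi<1$. For (H) it follows by induction from $\alpha_0<1$ and $1-\alpha_k\Delta_k=(1-\alpha_k\Delta_{k-1})^m$. If $\sum\nu^k\alpha_k<\infty$, their infinite product is nonzero, and hence $x_\infty\ne x^*$.

The third example shows that the undamped method (H) can diverge for every even $m$ and every $\eta\in(\sqrt2-1,1)$. Take $H=Y=\mathbb R$, $y=0$, $\alpha_k\equiv0$ and $a=1/(1+\eta)$. Every $C^1$ function with $a\le F'\le1$ satisfies (7) on the whole line, so $\rho$ may be arbitrarily large.

As long as $F'(x_k)=a$, we have $1-a^2D_k=(1-a^2)^{m^{k+1}}$. Since $a^{-2}>2$, this gives $D_n>2$ for some $n$. Choose $a'\in(a,1)$ with $aa'D_k\ne1$ for $k\le n$, take $x_0\ne0$, and put

$$x_{k+1}=(1-aa'D_k)x_k,\qquad k\le n.$$

These points are distinct and nonzero, because $0<aa'D_k<2$. By modifying the function $a'x$ near them, we obtain a $C^1$ function $F$ with $a\le F'\le1$, $F(0)=0$ and

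$$F(x_k)=a'x_k\quad(k\le n+1),\qquad F'(x_k)=a\quad(k\le n),\qquad F'(x_{n+1})=1.$$

The method generates exactly these points, and $D_{n+1}=1-(1-D_n)^m<0$. Since $P(z)\ge m$ for $z\le0$, it follows that $D_k\to-\infty$. Then $|x_{k+1}|\ge(1+a^2|D_k|)|x_k|$ for $k>n$, and the iterates are unbounded.

## 4. CONCLUDING REMARKS

Near a solution and under the tangential cone condition, an admissible update of the approximate inverse supplies its own regularization parameter $t_k\ge\nu^{-k}$. The prescribed parameters therefore cannot decrease too fast for convergence. Their remaining role is to select the solution: convergence to the solution nearest to the test function is guaranteed for methods (H) and (D) exactly when $\sum\nu^k\alpha_k=\infty$.

Our assumptions are of a different kind from those of [10]. In particular, (7) excludes isolated roots with a singular Jacobian, such as that of Powell's function. We have assumed that the operator products in (5) are computed exactly, and we have not treated source exponents $p>1/2$. For $m=2$ and $m=4$, the critical cone constant of the undamped method lies between $1/14$ and $\sqrt2-1$. Its value remains open.
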